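\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\supp}{supp}
\newcommand{\xold}{x^{\mathrm{old}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Re-Optimizing Constraint Systems via Small Search Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After a system of constraints has changed, one would like to find the solution closest to the old one, in a time governed by their Hamming distance $\delta$. For arbitrary constraints on $k\ge3$ variables with $d$ values each, there can be $((d-1)k)^\delta$ nearest solutions. We show that the decisive base is the smaller number $b=(d-1)(k-1)$.

For $d>k$ and every $\eps>0$, all nearest solutions are covered by $O((b+\eps)^\delta)$ regions in which only $O(\delta)$ variables may change. These regions can be sampled in polynomial time, and the base $b$ is best possible. If 3-SAT has subexponential algorithms, as recently announced, this yields a nearest solution in randomized time $O^*((b+\eps)^\delta)$, again for $d>k$. For all $d\ge2$ and without any assumption, a simple random walk achieves the base $(d-1)(k-1+O(k^{-2}))$. On bit strings, this improves the known base $k$ for large $k$, and the base $2.562$ to $2.53$ for $k=3$. Conversely, no base below $b$ is possible, even after the addition of a single constraint, unless Max-$w$-SAT on $N$ variables can be solved in time $O(2^{(1-\eta)N})$ with one $\eta>0$ for all widths $w$.
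\end{abstract}

\section{Introduction}

Timetables, configurations, and schedules are rarely computed only once. New requirements invalidate the solution in use, and it has to be replaced by one that differs from it as little as possible~\cite{VS94}. It is natural to ask how the cost of this task depends on the number $\delta$ of decisions that have to be revised.

Doerr, Doerr, and Neumann~\cite{DDN19} studied this question for evolutionary algorithms. They observed that an algorithm can easily lose the information contained in the old solution $\xold$, and they prevented this by storing one search point for each small distance from $\xold$. This structural diversity gives re-optimization times polynomial in $\delta$ for LeadingOnes, for linear functions under a uniform constraint, and for minimum spanning trees. Later works treat other algorithms and repeated changes on benchmark functions~\cite{ABD20,BBD22}. In each problem of~\cite{DDN19}, a best point at one distance is a neighbor of a best point at the next distance. Hard problems offer no such guidance. How many structurally different candidates does re-optimization then require, and how much time?

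We study these questions for arbitrary systems of constraints of arity $k\ge3$ over $d$ values. Suppose that the fitness counts violated constraints and that $\xold$ solved the old system. Then the parameter $\delta$ of~\cite{DDN19} is the distance from $\xold$ to a nearest solution of the new system.

Branching on violated constraints finds such a solution in time $O^*(((d-1)k)^\delta)$~\cite{DGH02,Sch10}, where $O^*$ hides factors polynomial in the input size. For $d=2$ the problem is known as Ball-$k$-SAT or Min-Ones $k$-SAT. Kutzkov and Scheder~\cite{KS10} obtained the base $2.562$ for $d=2$ and $k=3$ with a deterministic algorithm, and asked whether the base $2$ is possible. We know of no better published bounds for these problems. Sch\"oning's random walk~\cite{Sch99,MS11} solves the Boolean case in time $O^*((k-1)^\delta)$ if any solution is acceptable, but it need not return a nearest one. For the special case of hitting sets, the base $k-1+O(1/k)$ is classical~\cite{NR03}.

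Recently, subexponential algorithms for 3-SAT have been announced, see~\cite{Ring26}. Kundu et al.~\cite{KPSXZ26} show that such algorithms make the bounded-size hitting set problem subexponential in the solution size. Our results indicate that general re-optimization stays exponential, with the base
\[
 b:=(d-1)(k-1).
\]

We first determine the amount of diversity needed. Call a set $W$ of variables a \emph{region}, and say that it \emph{covers} a solution that differs from $\xold$ only inside $W$. For $d>k$, we sample in polynomial time a region of size $O(\delta)$ that covers any given nearest solution with probability at least $(b+\eps)^{-\delta}$ (Theorem~\ref{thm:regions}). The base $b$ cannot be improved (Theorem~\ref{thm:cover}). Both statements are unconditional. If 3-SAT is subexponential, then a region can be searched in time $O^*(2^{\eps\delta})$, and re-optimization for $d>k$ takes time $O^*((b+\eps)^\delta)$ (Theorem~\ref{thm:time}).

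We then prove a matching conditional lower bound for all $d\ge2$ and $k\ge3$ (Theorem~\ref{thm:lower}). A smaller base would speed up Max-$w$-SAT by an exponential factor independent of $w$. It would also give an exponential speed-up for satisfiability with a subquadratic number of clauses of unbounded width. The bound holds even when any solution is acceptable. So unless both speed-ups exist, Sch\"oning's walk makes optimal use of a good starting point for every fixed $k\ge3$.

Finally, we give a random walk that needs no assumption and works for all domain sizes, in particular on bit strings. It finds a nearest solution with a base of $(1+O(k^{-3}))\,b$ (Theorem~\ref{thm:walk}). We do not close this remaining gap for $d\le k$.

Section~\ref{sec:setting} fixes the setting and describes our main heuristic. Section~\ref{sec:regions} contains the results on regions and the lower bounds, and Section~\ref{sec:walk} the random walk.

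\section{Constraint Systems and Lazy Repair}\label{sec:setting}

Throughout, $d\ge2$ and $k\ge3$ are constants, and the search space is $[0..d-1]^n$. A \emph{nogood} $C$ assigns values $C_v$ to a nonempty set of at most $k$ variables $v$. A search point \emph{violates} $C$ if it agrees with all these values. A \emph{$(d,k)$-system} is an ordered list of nogoods, and a \emph{solution} is a search point that violates none of them. Every constraint on $k$ variables is equivalent to at most $d^k$ nogoods.

By renaming values, we assume that $\xold=(0,\dots,0)$. The distance of $y$ from $\xold$ is then the size of $\supp(y)=\{v\mid y_v\ne0\}$. We denote by $\delta$ the smallest distance of a solution, and call the solutions attaining it \emph{nearest}. For a set $T$ of variables, $y|_T$ agrees with $y$ on $T$ and is zero elsewhere. A solution $y$ is \emph{minimal} if $y|_T$ is not a solution for any $T\subsetneq\supp(y)$. Nearest solutions are minimal.

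The variables of a nogood split into its \emph{inputs} $I(C)=\{v\mid C_v\neq0\}$ and its \emph{options} $O(C)=\{v\mid C_v=0\}$. A solution that agrees with $C$ on the inputs must change one of the options.

The obvious repair heuristic repeatedly takes a violated nogood and gives a random nonzero value to a random option. If the nogood has an input, then it has at most $k-1$ options, so the step agrees with a given solution with probability at least $1/b$. Nogoods without inputs only guarantee $1/((d-1)k)$. Indeed, $\delta$ disjoint nogoods of this kind have $((d-1)k)^\delta$ nearest solutions.

Algorithm~\ref{alg:lazy} differs from this heuristic in one respect. At a nogood without inputs, it occasionally decides to change a variable but leaves the new value open. We write $*$ for an open value. It agrees with no value, so a nogood containing such a variable is never violated. As in~\cite{DDN19}, the parameter $\gamma$ is an upper bound on the distance.

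\begin{algorithm2e}[t]
$x\leftarrow(0,\dots,0)$\;
\For{$\gamma$ steps}{
 Let $C$ be the first nogood violated by $x$; leave the loop if there is none or if $O(C)=\emptyset$\;
 Choose $v\in O(C)$ and then $x_v\in[1..d-1]$ uniformly at random\;
 \lIf{$I(C)=\emptyset$}{set $x_v\leftarrow *$ with probability $1/(k-1)^2$}
}
\Return $\{v\mid x_v\neq0\}$, including the open variables\;
\caption{Lazy repair with distance bound $\gamma$.}\label{alg:lazy}
\end{algorithm2e}

\section{Re-Optimizing via Small Regions}\label{sec:regions}

A repair consists of cascades of changes, each change being forced by earlier ones. We show that a connected cascade of $m$ changes is guessed correctly with probability at least $b^{-m}/2$, however many nogoods without inputs it involves. The factor $1/2$ is harmless for a few cascades, but not for $\Omega(\delta)$ of them. We therefore cover all but a few cascades by a separate procedure, which fails rarely enough not to affect the base. For the cascades covered in this way, an open value is as good as a correct one, and this makes up for the loss.

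\subsection{Upper Bound for Large Domains}

\begin{theorem}\label{thm:regions}
Let $d>k\ge3$ and $\eps>0$. There are a constant $K$ and a randomized polynomial-time algorithm that, given a $(d,k)$-system and $\gamma\in[1..n]$, outputs a region $W$ with $|W|\le K\gamma$ such that every minimal solution $y$ at distance at most $\gamma$ satisfies
\[
 \Pr[\supp(y)\subseteq W]\ge(b+\eps)^{-\gamma}.
\]
\end{theorem}

Branching shows that there are at most $((d-1)k)^\gamma$ such solutions. By a union bound, $O(\gamma(b+\eps)^\gamma)$ independent regions thus cover all of them with probability at least $1/2$. The proof of the theorem uses the following lemma, which we prove afterwards.

\begin{lemma}\label{lem:sparse}
For all $k$ and $\rho>0$ there are a constant $K'$ and a randomized polynomial-time algorithm with the following property. Given an integer $N$ and a family $\mathcal F$ of nonempty sets of size at most $k$, it outputs a set $V$ with $|V|\le K'N$. If $Y$ has at most $N$ elements and meets every member of $\mathcal F$, then with probability at least $e^{-\rho N}$ the set $Y\cap V$ also meets every member of $\mathcal F$.
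\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:regions}]
Choose an integer $R$ with $b(2e)^{1/R}\le b+\eps$. The algorithm constructs regions $\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_R$ as described below. It then runs Algorithm~\ref{alg:lazy} with independent randomness and returns the union of its output and $U_R$. For the analysis, fix $y$ and let $S=\supp(y)$.

\emph{Growing a region.} Suppose that $|U_i|\le K_i\gamma$ for a constant $K_i$. For every nogood $C$ with $I(C)\subseteq U_i$, put into $\mathcal F$ the set
\[
 \{(v,C_v)\mid v\in U_i\text{ is a variable of }C\}\ \cup\ (O(C)\setminus U_i).
\]
Since $y$ is a solution, each of these sets meets
\[
 Y=\{(v,a)\mid v\in U_i,\ a\in[0..d-1],\ a\ne y_v\}\ \cup\ (S\setminus U_i).
\]
We have $|Y|\le N:=(dK_i+1)\gamma$. Apply Lemma~\ref{lem:sparse} with $\rho=1/(R^2(dK_i+1))$, and obtain $U_{i+1}$ by adding to $U_i$ those elements of $V$ that are variables. Then $|U_{i+1}|\le K_{i+1}\gamma$ for a constant $K_{i+1}$.

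If $y|_{U_i}$ violates $C$, then $I(C)\subseteq U_i$ and none of the pairs $(v,C_v)$ belongs to $Y$. Hence, whatever $U_i$ is, with probability at least $e^{-\gamma/R^2}$
\begin{equation}\label{eq:grow}
 \text{every nogood violated by }y|_{U_i}\text{ has an option in }S\cap U_{i+1}.
\end{equation}
With probability at least $e^{-\gamma/R}$ this holds for all $i<R$, and we fix such an outcome. Since $|S|\le\gamma$, there is an $i<R$ such that $U:=U_i$ and $U':=U_{i+1}$ satisfy
\begin{equation}\label{eq:stall}
 |S\cap(U'\setminus U)|\le\gamma/R .
\end{equation}

\emph{A reference repair.} We order $S$ as $v_1,v_2,\dots$ and write $T_s=\{v_1,\dots,v_s\}$. While $T_{s-1}\ne S$, minimality implies that $y|_{T_{s-1}}$ violates some nogood. Let $C_s$ be the first one. Its inputs lie in $T_{s-1}$, its options lie outside $T_{s-1}$, and at least one option lies in $S$. Choose $v_s\in O(C_s)\cap S$, taking it from $U$ if possible, and otherwise from $U'$ if possible.

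Form a graph on $S$ by joining each $v_s$ to the inputs of $C_s$. Let $A$ be the union of the components that are not contained in $U$, and let $\kappa$ be the number of these components. Then $S\subseteq U\cup A$, so it suffices that the output of Algorithm~\ref{alg:lazy} contains $A$.

We claim that $\kappa\le\gamma/R$. In one of these components, let $v_s$ be the earliest variable outside $U$. The inputs of $C_s$ are earlier variables of the same component, so they lie in $U$. By the choice of $v_s$, no option of $C_s$ lies in $S\cap U$. Thus $y|_U$ violates $C_s$. By~\eqref{eq:grow} and the choice of $v_s$, we get $v_s\in U'\setminus U$. The claim now follows from~\eqref{eq:stall}.

\emph{Following the reference repair.} Consider a state $x$ of Algorithm~\ref{alg:lazy} with $T:=\{v\mid x_v\ne0\}\subseteq S$ and $x_v\in\{y_v,*\}$ for all $v\in T$. The nogood $C$ chosen in this state agrees with $y$ on its inputs, so it has an option in $S$. Call the earliest such option \emph{designated}. Call the step \emph{good} if it selects the designated variable $v$ and ends either with $x_v=y_v$, or with $x_v=*$ and $v\notin A$.

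Suppose that all steps so far were good and that $A\not\subseteq T$. Let $v_s$ be the earliest variable of $A\setminus T$. We show by induction that $T\subseteq T_{s-1}$. This is true at the start. If it is true now, then $x$ violates $C_s$. Indeed, the inputs of $C_s$ lie in $A\cap T_{s-1}\subseteq T$ and hence have their values from $y$, while its options lie outside $T$. So the algorithm chooses $C_s$ or an earlier nogood.
\begin{itemize}
\item If it chooses $C_s$, then the designated variable is $v_s$.
\item If it chooses an earlier nogood $C$, then $y|_{T_{s-1}}$ does not violate $C$, although it agrees with $C$ on the inputs. Hence $C$ has an option in $T_{s-1}$. The designated variable then lies in $T_{s-1}\setminus T$, and therefore not in $A$.
\end{itemize}
In both cases a good step preserves the invariant. Thus a sequence of good steps collects all of $A$ within $|S|\le\gamma$ steps, and each $v_s\in A$ is designated only at its own nogood $C_s$.

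\emph{The probability of good steps.} Let $q=d-1$, $t=1/(k-1)^2$, and $\theta=(k-2)/(k-1)\ge1/2$. First let the designated variable lie outside $A$. If $C$ has an input, the step is good with probability at least $1/b$. If it has none, then by $q\ge k$ the step is good with probability at least
\[
 \frac1k\Big(t+\frac{1-t}{q}\Big)=\frac{1+t(q-1)}{kq}\ge\frac{1+1/(k-1)}{kq}=\frac1b .
\]
Now let the designated variable be $v_s\in A$, and put $j_s=|I(C_s)|$. If $j_s=0$, the probability is at least $(1-t)/(kq)=\theta/b$. If $j_s\ge1$, it is at least $1/((k-j_s)q)$, and Bernoulli's inequality gives $k-j_s\le(k-1)\theta^{j_s-1}$. In both cases the probability is at least $\theta^{1-j_s}/b$.

We have thus attached to each variable of $S$ a lower bound, at most one, that does not depend on the history. Each variable is designated at most once in a sequence of good steps. By backward induction on $|T|$, the probability of collecting $A$ is at least the product of all these bounds. The graph on $A$ has $\sum_{v_s\in A}j_s$ edges and $\kappa$ components, so $\sum_{v_s\in A}(1-j_s)\le\kappa$. The product is therefore at least $b^{-|S|}\theta^{\kappa}\ge b^{-\gamma}2^{-\gamma/R}$.

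Altogether, $\Pr[S\subseteq W]\ge b^{-\gamma}(2e)^{-\gamma/R}\ge(b+\eps)^{-\gamma}$, and $|W|\le(K_R+1)\gamma$.
\end{proof}

It remains to prove Lemma~\ref{lem:sparse}. The argument is the sunflower sparsification of Impagliazzo, Paturi, and Zane~\cite{IPZ01}, see also~\cite{CIP06}. We give it in full because we need all bounds in terms of $|Y|$ instead of the size of the ground set.

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $a\ge2$ be an integer to be fixed later. Put $B_0=\tau_0=1$, and $B_i=3\tau_{i-1}B_{i-1}$ and $\tau_i=aB_i$ for $i\in[1..k]$. The algorithm maintains a family $\mathcal G$, which initially consists of the inclusion-minimal members of $\mathcal F$. A pair $(j,Z)$ with $1\le|Z|<j\le k$ is \emph{heavy} if at least $\tau_{j-|Z|}$ members of $\mathcal G$ of size $j$ contain $Z$.

While there is a heavy pair, take one with smallest $j$ and, subject to this, largest $|Z|$. Select $\tau_{j-|Z|}$ members $X\supseteq Z$ of size $j$. With probability $1/\tau_k$ insert all their \emph{petals} $X\setminus Z$ into $\mathcal G$, and otherwise insert $Z$. Then delete the members that are not inclusion-minimal. The selected members are deleted, so $\sum_{X\in\mathcal G}|X|$ decreases and the running time is polynomial. At the end, output the union of $\mathcal G$ if it has at most $K'N$ elements, where $K'=k^2\tau_k$, and the empty set otherwise.

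Consider the run that inserts $Z$ exactly when $Z\cap Y\ne\emptyset$. Throughout this run, $Y$ meets every member of $\mathcal G$, and every member of $\mathcal F$ contains a member of $\mathcal G$. At its end no pair is heavy, so each element of $Y$ lies in at most $\tau_{j-1}$ members of size $j$. Hence the union of $\mathcal G$ has at most $K'N$ elements, and the output is as desired. We bound the probability of this run.

At all times, every element $u$ lies in at most $2\tau_{i-1}$ inserted members of size $i$. This is clear for $i=1$. For $i\ge2$, consider a step that inserts sets of size $i$. Its pair $(j,Z)$ has $j>i$, so $(i,\{u\})$ is not heavy, and $u$ lies in fewer than $\tau_{i-1}$ members of size $i$ beforehand. The step inserts either one set or petals. In the second case fewer than $\tau_{i-1}$ petals contain $u$, since otherwise $(j,Z\cup\{u\})$ would be heavy. This proves the bound.

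Let $n_i$ be the total number of inserted sets of size $i$. At most $2\tau_{i-1}N$ of them survive, since they all meet $Y$. Each of the others is deleted when a smaller set is inserted, and each smaller set deletes at most $2\tau_{i-1}$ of them. Hence $n_i\le2\tau_{i-1}(N+n_1+\dots+n_{i-1})$, and by induction $N+n_1+\dots+n_i\le B_iN$.

The run therefore has at most $B_kN$ steps. For each $i$, at most $B_iN/\tau_i=N/a$ of them insert petals of size $i$. Its probability is at least
\[
 (1-1/\tau_k)^{B_kN}\,\tau_k^{-kN/a}\ \ge\ \exp\big(-(2+k\ln\tau_k)N/a\big).
\]
Since $\tau_k$ is a polynomial in $a$, this is at least $e^{-\rho N}$ when $a$ is large enough.
\end{proof}

We say that \emph{3-SAT is subexponential} if, for every $\rho>0$, formulas with $N$ variables can be decided in randomized time $O^*(2^{\rho N})$. By~\cite{IPZ01}, the same then holds for every fixed clause width. This statement has been announced, see~\cite{Ring26}. We keep it as an explicit assumption and use it only in the next theorem.

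\begin{theorem}\label{thm:time}
Assume that 3-SAT is subexponential. Let $d>k\ge3$ and $\eps>0$. There is an algorithm that, given a solvable $(d,k)$-system, with probability at least $2/3$ returns a nearest solution within time $O^*((b+\eps)^\delta)$. It does not need to know $\delta$.
\end{theorem}

\begin{proof}
First test $\xold$. Then, for $\gamma=1,2,\dots,n$, draw $\lceil2(b+\eps/2)^\gamma\rceil$ regions as in Theorem~\ref{thm:regions} with parameter $\eps/2$. Search each region for a solution at distance at most $\gamma$, and stop when a verified solution is found.

To search a region, set all other variables to zero and represent each remaining variable by $d$ indicator bits. The nogoods and the consistency of the indicators become clauses of width at most $d$. The distance bound is checked by a circuit of size $O(\gamma)$, which we encode with one new variable per gate. The resulting formula has bounded width and $O(\gamma)$ variables. By self-reduction and repetition, for any fixed $\rho>0$ we find a satisfying assignment, if one exists, with probability at least $0.9$ in time $O^*(2^{\rho\gamma})$. Take $\rho$ with $2^\rho(b+\eps/2)\le b+\eps$.

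No round $\gamma<\delta$ can succeed. Round $\gamma=\delta$ succeeds with probability at least $0.9(1-e^{-2})>2/3$. Summing the times of the rounds gives the claim.
\end{proof}

\subsection{Lower Bounds for All Domains}

Both lower bounds rest on one gadget. A \emph{literal} is a pair $(v,a)$ with $a\ne0$, and it is \emph{active} if $x_v=a$. The \emph{tree} of height $0$ on a literal has this literal as its only leaf. For the tree of height $h\ge1$ on $(v,a)$, we introduce new variables $z_1,\dots,z_{k-1}$ and the nogood
\[
 x_v=a,\quad x_{z_1}=\dots=x_{z_{k-1}}=0,
\]
and we attach a tree of height $h-1$ to each of the $b$ literals of the new variables.

This tree has $b^h$ leaves and $O(b^h)$ variables and nogoods. If $(v,a)$ is active, then every solution activates a path from $(v,a)$ to a leaf. Conversely, activating any one such path and leaving all other new variables at zero satisfies the tree.

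We also use a \emph{trigger} variable $z$, with nogoods that exclude all its values except $1$. In both constructions below, $x_z=0$ is the only nogood violated by $\xold$. So $\xold$ is a solution until this one constraint is added.

\begin{theorem}\label{thm:cover}
For all $d\ge2$, $k\ge3$, and $\delta\ge2$ there is a $(d,k)$-system with $O(b^\delta)$ variables and $b^{\delta-1}$ nearest solutions, at distance $\delta$, such that every region $W$ covers at most $(d-1)|W|$ of them. In particular, the base $b$ in Theorem~\ref{thm:regions} cannot be lowered, even for regions of size $2^{o(\gamma)}$.
\end{theorem}

\begin{proof}
Attach a tree of height $\delta-1$ to $(z,1)$. The nearest solutions correspond to its leaves. A region covering such a solution contains the variable of its leaf, and each variable belongs to at most $d-1$ leaves.
\end{proof}

For the running time, we let a few trees guess an assignment of a Boolean formula. We split the assignment into large groups, as is common in such reductions, see, e.g.,~\cite{PW10}. A single changed variable then carries the values of a whole group, so checking the assignment adds almost nothing to the distance.

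\begin{theorem}\label{thm:lower}
Let $d\ge2$, $k\ge3$, and $0<\eps<1$. Consider $(d,k)$-systems in which $\xold$ violates a single nogood, given together with a bound $\gamma\ge\delta$. Suppose that some solution, at any distance, can be found with probability at least $2/3$ in time $O^*((b-\eps)^\gamma)$. Then there is an $\eta>0$ such that both of the following problems on $N$ variables can be solved in randomized time $O(2^{(1-\eta)N})$:
\begin{enumerate}
\item Max-$w$-SAT for every fixed $w$, with $\eta$ independent of $w$;
\item satisfiability of CNF formulas with $o(N^2)$ clauses of arbitrary width.
\end{enumerate}
\end{theorem}

To our knowledge, neither conclusion is known, nor known to follow from subexponential algorithms for 3-SAT.

\begin{proof}
Let $r$ be a constant to be fixed later. After padding, split the Boolean variables into $r$ groups of $g=\lceil N/r\rceil$ variables. We describe the check of an assignment by a \emph{word circuit}. Its $r$ input nodes hold the values of the groups. Each of its $s$ gates computes, in polynomial time, a word of at most $\ell$ bits from the words of one or two earlier nodes. The word of the last gate determines acceptance.

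For Max-$w$-SAT with a given threshold, we form the concatenation of every set of at most $w$ groups. We assign each clause to the set of groups it touches, and a chain of gates adds up the numbers of satisfied clauses. Here $s\le2^{r+1}$ and, for large $N$, $\ell=wg$.

For a formula with $o(N^2)$ clauses, we split the clauses into $o(N)$ batches of at most $g$. For each batch, a chain of $r$ gates records which of its clauses are satisfied by the groups seen so far. One more gate records whether all batches up to this one are satisfied. Here $s=o(N)$ and $\ell=g$, and we put $w=1$ for the estimate below.

We now turn the circuit into a $(d,k)$-system. For each node $e$ and each word $u$ it can hold, introduce a variable $X_{e,u}$, restricted to $\{0,1\}$ by unary nogoods. For each input node $e$, attach a tree of height $h=\lceil g/\log_2b\rceil$ to $(z,1)$, and label its leaves so that all words in $\{0,1\}^g$ occur. Add nogoods that forbid the following.
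\begin{itemize}
\item A leaf with label $u$ in the tree of $e$ is active, and $X_{e,u}=0$.
\item $X_{e',u'}=X_{e'',u''}=1$ and $X_{e,u}=0$, where gate $e$ computes $u$ from the words $u',u''$ at its predecessors $e',e''$. Gates with one predecessor are treated likewise.
\item $X_{e,u}=1$, where $e$ is the last gate and $u$ is a rejecting word.
\end{itemize}
These nogoods have at most three variables, and $\xold$ violates none of them.

Given a solution, choose an active leaf in each tree and evaluate the circuit on their labels. By induction over the nodes, $X_{e,u}=1$ whenever node $e$ holds $u$, so the circuit accepts. Conversely, an accepted assignment yields a solution that changes only $z$, one path in each tree, and one variable for each node. Its distance is
\[
 \gamma:=1+r(h+1)+s=N/\log_2b+o(N).
\]

The system has size $L\le2^{2wN/r+o(N)}$ and can be built within the same time bound. Run the supposed algorithm for its allotted time $O((b-\eps)^\gamma L^c)$, where $c\ge1$ is a constant, and check its output. Define $\eta>0$ by $\log_2(b-\eps)=(1-2\eta)\log_2b$. The total time is at most
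\[
 2^{(1-2\eta+2cw/r)N+o(N)},
\]
also when we try all thresholds. Any $r>2cw/\eta$ gives the claim.
\end{proof}

\section{Re-Optimizing Bit Strings and Small Domains}\label{sec:walk}

On bit strings nothing is gained by leaving a value open, since a changed bit has only one possible value. We now keep the choice of the \emph{variable} revisable instead. As in~\cite{KS10}, we regard a violated constraint as a multi-valued variable whose value can be exchanged at no cost in distance. In contrast to that work, we do so for the constraints met during the run, and not only for disjoint constraints violated at the start.

\begin{theorem}\label{thm:walk}
There are constants $c_k$, $k\ge3$, with $c_3=2.53$, $c_4=10/3$, and $c_k=k-1+O(k^{-2})$ such that the following holds for all $d\ge2$. A randomized polynomial-time algorithm, given a solvable $(d,k)$-system, returns a nearest solution with probability at least $((d-1)c_k)^{-\delta}$. Independent restarts thus find one in expected time $O^*(((d-1)c_k)^\delta)$.
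\end{theorem}

We first describe the algorithm for $d=2$. It has parameters $\lambda\in[0,1/k]$ and $\beta_2,\dots,\beta_k\in[0,\lambda]$. Each variable is \emph{free}, is \emph{fixed} to a value, or belongs to a \emph{block}. Blocks are disjoint sets of $2$ to $k$ variables, and each block $B$ has a \emph{pointer} $p(B)\in B$. The current search point $x$ has ones exactly at the pointers and at the variables fixed to $1$. Initially all variables are free.

To \emph{open} a nonempty set means to make it a block with a uniformly random pointer or, if it has one element, to fix that element to $1$. To \emph{dissolve} a block means to remove it and to free those of its variables that have not been fixed.

While $x$ violates a nogood, the algorithm takes the first such nogood $C$ and makes one of the following moves.
\begin{enumerate}
\item[(a)] For each variable $v$ of $C$ that is the pointer of a block $B$: with probability $\lambda$, fix $v$ to $0$, remove the block, and open $B\setminus\{v\}$.
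\item[(b)] For each variable $v$ of $C$ that lies in a block $B$ and is not its pointer: with probability $\beta_{|B|}$, fix $v$ to $1$ and dissolve $B$; with probability $\lambda-\beta_{|B|}$, fix both $v$ and $p(B)$ to $1$ and dissolve $B$.
\item[(c)] If the set $F$ of free variables of $C$ is nonempty: with probability $1-(k-|F|)\lambda$, open $F$.
\end{enumerate}
These probabilities sum to at most one. With the remaining probability the algorithm gives up. Every move fixes a variable or increases the number of blocks, so the run ends after $O(n^2)$ moves. If it ends in a solution, this solution is returned.

\begin{lemma}\label{lem:walk}
Let $d=2$. Put $Q_1=1$ and $Q_m=(1+(m-1)\beta_m)/m$ for $m\in[2..k]$. Let $\alpha\in(0,1]$ satisfy
\begin{align}
 \beta_m&\le\lambda Q_{m-1} &&\text{for } m\in[2..k],\label{eq:c1}\\
 \alpha(1-\beta_m)/2&\le\lambda-\beta_m &&\text{for } m\in[2..k],\label{eq:c2}\\
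 \alpha&\le(1-(k-m)\lambda)\,Q_m &&\text{for } m\in[1..k].\label{eq:c3}
\end{align}
Then a run returns a nearest solution with probability at least $\alpha^\delta$.
\end{lemma}

\begin{proof}
Fix a nearest solution $y$ and let $S=\supp(y)$. Call a state \emph{consistent} if all fixed values agree with $y$ and every block meets $S$. In a consistent state $x$ has at most $\delta$ ones. So if $x$ is then a solution, it is a nearest one.

In a consistent state, give a block $B$ with $m=|B|$ and $j=|B\cap S|$ the weight
\[
 \alpha^{j-1}\cdot
 \begin{cases}
 \beta_m&\text{if }p(B)\notin S,\\
 1&\text{if }p(B)\in S\text{ and }j=1,\\
 (1+\beta_m)/2&\text{if }p(B)\in S\text{ and }j\ge2,
 \end{cases}
\]
and give each free variable of $S$ the weight $\alpha$. Let $\Phi$ be the product of all weights. Put $\Phi=0$ in inconsistent states and after giving up. Then $0\le\Phi\le1$, and initially $\Phi=\alpha^\delta$. Since the number of moves is bounded, it suffices to show that no step decreases $\Phi$ in expectation.

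Opening a set of $m$ variables, $j\ge1$ of which lie in $S$, contributes an expected factor of at least $\alpha^{j-1}Q_m$. This is immediate for $j=1$. For $j\ge2$ it follows from
\[
 j(1+\beta_m)/2+(m-j)\beta_m=m\beta_m+j(1-\beta_m)/2\ge mQ_m.
\]

Now consider a consistent state and the violated nogood $C$. Some variable $v$ of $C$ has $x_v\ne y_v$, and $v$ is not fixed. As $\Phi\ge0$, we may count only the moves belonging to $v$. They affect only the weight of the block of $v$, or of $F$ if $v$ is free. Let this set have $m$ variables, $j$ of them in $S$.
\begin{itemize}
\item If $v$ is a pointer, then $v\notin S$ and the old weight is $\alpha^{j-1}\beta_m$. Move (a) contributes at least $\lambda\alpha^{j-1}Q_{m-1}$, which suffices by~\eqref{eq:c1}.
\item If $v$ lies in a block $B$ and is not its pointer, then $v\in S$. When $p(B)\notin S$, the first move in (b) contributes $\beta_m\alpha^{j-1}$, which is the old weight. When $p(B)\in S$, we have $j\ge2$, and the two moves contribute $\beta_m\alpha^{j-1}+(\lambda-\beta_m)\alpha^{j-2}$. By~\eqref{eq:c2}, this is at least the old weight $\alpha^{j-1}(1+\beta_m)/2$.
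\item If $v$ is free, then $v\in S$ and the old weight of $F$ is $\alpha^j$. Move (c) contributes at least $(1-(k-m)\lambda)\alpha^{j-1}Q_m$, which suffices by~\eqref{eq:c3}.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
First let $d=2$. Direct substitution shows that \eqref{eq:c1}--\eqref{eq:c3} hold for
\begin{align*}
 k=3:&\quad \alpha=0.396,\quad\lambda=0.275,\quad\beta_2=\beta_3=0.095,\\
 k=4:&\quad \alpha=0.3,\quad\lambda=0.22,\quad\beta_2=\beta_3=\beta_4=0.08.
\end{align*}
This gives the stated values of $c_3$ and $c_4$. For $k\ge24$, take
\[
 \lambda=\frac1k-\frac5{k^3},\qquad\alpha=\frac{1+\lambda+\lambda^2}k,
\]
and $\beta_2=\beta_3=0$, $\beta_4=\lambda/3$, and $\beta_m=(\lambda+\lambda^2)/(m-1)$ for $m\ge5$. Then $Q_m=1/m$ for $m\le3$, $Q_4=(1+\lambda)/4$, and $Q_m=k\alpha/m$ for $m\ge5$. This gives~\eqref{eq:c1}.

We have $\alpha-\lambda\le k^{-2}+6k^{-3}\le\frac54k^{-2}$. In particular $\alpha\le4\lambda/3$, and together with $\beta_m\le\lambda/3$ this gives~\eqref{eq:c2}. For $m\le4$, inequality~\eqref{eq:c3} follows from $1-(k-m)\lambda=5k^{-2}+m\lambda\ge m\alpha$. For $m\ge5$, it follows from $1-(k-m)\lambda\ge m/k$. We may thus take
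\[
 c_k=\frac1\alpha=\frac{k-1+5k^{-2}}{1-\lambda^3}=k-1+O(k^{-2}).
\]
For the finitely many remaining $k$, the obvious repair heuristic of Section~\ref{sec:setting} gives $c_k=k$.

For $d>2$, restrict each variable to the value $0$ and one independently and uniformly chosen nonzero value. The result is a $(2,k)$-system. A fixed nearest solution survives with probability $(d-1)^{-\delta}$. In this case every nearest solution of the restricted system is a nearest solution of the original one.
\end{proof}

\section{Conclusions}

For the problems of~\cite{DDN19}, one stored search point per distance is enough. For general constraint systems with $d>k\ge3$, covering all nearest solutions by regions of size $O(\delta)$ requires exponentially many regions, and the optimal base is exactly $(d-1)(k-1)$. This is also the optimal base of the re-optimization time, provided that 3-SAT is subexponential and that one of the two speed-ups in Theorem~\ref{thm:lower} is impossible. The hard instances need only one new constraint, which sets off a few long cascades of changes.

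For $d\le k$, our upper bound and our conditional lower bound on the base differ by a factor of $1+O(k^{-3})$, and we have not determined the exact value. In particular, it remains open whether Ball-3-SAT can be solved with the base $2$ asked for in~\cite{KS10}. Theorem~\ref{thm:lower} gives evidence that no smaller base is possible.

\end{document}
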